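# THE GALE-KLEE-ROCKAFELLAR THEOREM ON HADAMARD MANIFOLDS: A CONVERSE UP TO DIMENSION THREE, AND ITS FAILURE IN HIGHER DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $C$ be a closed convex subset of a Hadamard manifold, or of a small ball in any Riemannian manifold. If $\dim C\le3$, we prove that all convex functions on $C$ are upper semi-continuous if and only if $C$ is locally a polyhedron with totally geodesic faces. The bound on the dimension is sharp: for each $n\ge4$ there are counterexamples in arbitrarily small perturbations of hyperbolic $n$-space. Other such perturbations contain a compact convex body on which every closed convex function is continuous, although an open part of its boundary consists of extreme points. This follows from a curvature criterion for the continuity of locally bounded closed convex functions at smooth boundary points.

*2020 Mathematics Subject Classification.* Primary 52A55; Secondary 52A41, 53C17, 35D40.

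*Key words and phrases.* Geodesic convexity, closed convex functions, polyhedral points, Gale-Klee-Rockafellar theorem, Hadamard manifolds.

## 1. INTRODUCTION

The discontinuities of a convex function of finitely many variables are confined to the relative boundary of its domain. The same is true of geodesically convex functions on a Riemannian manifold; a complete proof is given by Brunel and Pansu [2]. This article asks which domains also control the behavior at the boundary.

Consider three properties of a closed convex set $C$:

- **(a)** $C$ is polyhedral at each of its points;
- **(b)** every convex function $f:C\to\mathbb R$ is upper semi-continuous;
- **(c)** every closed convex function $f:C\to\mathbb R$ is continuous.

The linear theory goes back to Gale, Klee and Rockafellar [7].

**GKR Theorem and its converse.** *In a Euclidean space, (a), (b) and (c) are equivalent.*

After work of Howe [9], Ernst [5] proved that the equivalence holds point by point. He later characterized the automatic continuity of closed convex functions in Banach spaces, and the answer is again polyhedrality [6].

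The linear arguments depend on half-spaces and gauges, and neither is available in variable curvature. Lytchak and Petrunin [11] showed how different convex sets then become. For a generic metric in dimension at least three, for instance, no smooth convex hypersurface contains a geodesic segment. We know of no earlier study of (b) or (c) in variable curvature.

The implications (a) $\Rightarrow$ (b) $\Rightarrow$ (c) extend easily. Our first result (Theorem 2.7) is a converse which assumes no regularity of the boundary.

**Riemannian Converse GKR Theorem.** *Let $C$ be a closed convex subset of a Hadamard manifold, or of a sufficiently small ball in any Riemannian manifold. If $\dim C\le3$, then (a) and (b) are equivalent.*

In every higher dimension the three properties are distinct (Theorem 4.1).

**Automatic Continuity Theorem.** *Let $n\ge4$. Each of the following exists in some $n$-dimensional Hadamard manifold, whose metric is an arbitrarily small, compactly supported perturbation of the hyperbolic metric:*

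*i) a compact convex body satisfying (b) but not (a);*

*ii) a compact convex body satisfying (c) but not (b), whose boundary contains a non-empty open smooth piece consisting of extreme points.*

In a Euclidean space, a single non-isolated extreme point already destroys (c). The reason for the difference is Codazzi's equation. In constant curvature, the null directions of the second fundamental form of a convex hypersurface integrate, where its rank is constant, to totally geodesic leaves. A convex function may jump from one leaf to the next. In variable curvature the null directions can twist, and convexity along them can control the transversal directions too. Theorem 3.1 makes this precise. Its simplest case is the following (Corollary 3.4).

**Curvature Criterion.** *Let $C$ be a closed convex set with interior points, in a manifold as in the first theorem. Suppose that near $x_0\in\partial C$ the boundary is smooth, with unit normal $\nu$, and has exactly one non-zero principal curvature, counted with multiplicity, with principal direction $e$. If $v\mapsto\langle R(v,e)v,\nu\rangle$ takes both signs on $\{e,\nu\}^\perp$ at $x_0$, then every closed convex function on $C$ which is bounded near $x_0$ is continuous at $x_0$.*

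The sign condition requires dimension at least four.

Two limits of the three-dimensional result should be stated. It has no point-by-point version (Remark 4.2). Also, we prove (c) $\Rightarrow$ (a) in three-manifolds only for domains with smooth boundary; for general boundaries we leave this implication open.

**1.1. Definitions and notation.** Throughout, $(M,g)$ is a smooth Hadamard manifold or a small open ball in a smooth Riemannian manifold. "Small" means that the following properties of Hadamard manifolds hold: any two points are joined by a unique geodesic segment $[x,y]$; the vector $\log_xy=\exp_x^{-1}y$ is smooth in $(x,y)$; and $\operatorname{Hess}d(x,\cdot)^2\ge g$. We write $B(x,r)$ for open balls of $M$, and $B_r$ for open balls about the origin of a tangent space.

A set is *convex* if it contains the segment between any two of its points. A function on it is *convex* if it is convex along these segments. The letter $C$ always denotes a non-empty closed convex set, so a function on $C$ is *closed* exactly when it is lower semi-continuous. An *inner point* of a segment is one other than its endpoints. A point of $C$ is *extreme* if it is not an inner point of a segment in $C$.

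The tangent cone $K_x$ is the closure of the cone generated by $\log_xC$. The normal cone is
$$N_x=\{\nu\in T_xM:\langle\nu,\log_xy\rangle\le0\ \text{ for all }y\in C\}.$$

We call $C$ *polyhedral at $x$* if there are a polyhedral convex cone $K\subset T_xM$ and $r>0$ such that
$$C\cap B(x,r)=\exp_x(K\cap B_r)$$
and $\exp_x(F\cap B_r)$ is convex for every face $F$ of $K$. The faces are then totally geodesic. In a Euclidean space this is the usual notion.

We use two standard facts (see [3, §1] and [13]).

**(F1)** The cone $K_x$ is convex, and its dimension, denoted by $\dim C$, does not depend on $x$. Near $x$, the set $C$ lies in the submanifold $S=\exp_x(\operatorname{span}K_x)$, and its segments are geodesics of $S$. In local questions we may therefore replace $M$ by a small ball of $S$ and assume that $C$ has interior points.

**(F2)** If $C$ has interior points, then $x\in\partial C$ exactly when $N_x\ne\{0\}$. In suitable normal coordinates at such a point, $C$ is locally the epigraph of a Lipschitz function $h$, and $h(s)+A|s|^2$ is convex for some $A$. Indeed, the supporting hypersurfaces $\exp_y(\nu^\perp)$, where $y$ is near $x$ and $0\ne\nu\in N_y$, are graphs with uniform $C^2$ bounds.

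## 2. UPPER SEMI-CONTINUITY ON DOMAINS OF DIMENSION AT MOST THREE

We start with a result of Lytchak and Petrunin [11, Key lemma 2.1], which has its origin in [12].

**Lemma 2.1.** *Let $y$ be an inner point of a segment in $C$, and let $y'$ be any point of that segment. Parallel transport along the segment maps $N_y$ into $N_{y'}$, and onto $N_{y'}$ if $y'$ is also an inner point.*

The cited lemma says that the tangent cones at inner points are parallel. The assertion for endpoints follows because a limit of normal vectors is normal.

**Lemma 2.2.** *Suppose that $C$ has interior points, that $x\in\partial C$, and that $f:C\to\mathbb R$ is convex. If $f|_{\partial C}$ is upper semi-continuous at $x$, then so is $f$.*

*Proof of Lemma 2.2.* Fix an interior point $o$. Since $N_o=\{0\}$, Lemma 2.1 shows that the geodesic from $o$ through $x$ leaves $C$ immediately after $x$. So, for $y\in C$ near $x$, the geodesic from $o$ through $y$ leaves $C$ at a point $y'\in\partial C$, and $y'\to x$ as $y\to x$. We have $f(y)\le(1-t)f(y')+tf(o)$ with $t\to0$. $\square$

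The direct theorem follows.

**Proposition 2.3.** *If $C$ is polyhedral at $x$, then every convex function on $C$ is upper semi-continuous at $x$.*

*Proof of Proposition 2.3.* Put $P_F=\exp_x(F\cap B_r)$. We show by induction on $\dim F$ that $f|_{P_F}$ is upper semi-continuous at $x$. The smallest face is a linear space, so the corresponding $P_F$ is a totally geodesic submanifold, on which $f$ is continuous [2]. For any other face, the boundary of $P_F$ in $\exp_x(\operatorname{span}F\cap B_r)$ is a finite union of sets $P_G$ with $\dim G<\dim F$. Apply (F1) and Lemma 2.2. $\square$

For the converse, we first turn (b) into a geometric property. Write $y\to y'$ if some segment in $C$ contains $y'$ and has $y$ as an inner point. We say that $C$ has the *chain property* if, for all $x\in C$ and $r>0$, every $y\in C$ sufficiently close to $x$ admits a chain
$$y=y_0\to y_1\to\dots\to y_k=x,\qquad k\ge0,\quad y_i\in B(x,r).\tag{2.1}$$

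**Proposition 2.4.** *Property (b) implies the chain property.*

*Proof of Proposition 2.4.* Fix $x$ and $r$. Let $u(y)=0$ if $y\in C$ admits a chain (2.1), and $u(y)=1$ otherwise. If $u=1$ at an inner point of a segment in $C\cap B(x,r)$, then $u=1$ on the whole segment. Thus $u$ is convex on $C\cap B(x,r)$.

The function $f=\max\{u,4d(x,\cdot)^2/r^2\}$ equals its second entry outside $B(x,r/2)$. Hence it is locally convex, and so convex, on $C$. Since $f(x)=0$, property (b) gives $u=0$ near $x$. $\square$

The restriction on the dimension enters through the next lemma, which rests on the Jordan curve theorem.

**Lemma 2.5.** *Let $U\subset\mathbb R^2$ be open and $\nu:U\to\mathbb R^3$ continuous. Let $\omega$ be a continuous $\mathbb R^3$-valued one-form on $U$ whose distributional exterior derivative is a Radon measure. Let $\mathcal A$ be a family of compact smooth embedded arcs in $U$, closed under passing to subarcs, any two of which have empty or connected intersection. Assume that:*

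*i) $\nu(q)-\nu(p)=-\int_\gamma\omega$ whenever $\gamma\in\mathcal A$ runs from $p$ to $q$;*

*ii) for each $p\in U$ and each neighborhood $V$ of $p$, all points sufficiently close to $p$ are joined to $p$ within $V$ by finitely many arcs of $\mathcal A$.*

*Then $\nu$ is of class $C^1$ and $d\nu=-\omega$.*

*Proof of Lemma 2.5.* Take $\sigma=[a,b]\times\{c\}\subset U$ and a small $\varepsilon>0$. By ii) and connectedness, the endpoints of $\sigma$ are joined by finitely many arcs of $\mathcal A$ inside $(a-\varepsilon,b+\varepsilon)\times(c-\varepsilon,c+\varepsilon)$. The union of these arcs is a finite graph. It therefore contains a simple path $\Gamma_\varepsilon$ which joins the two vertical sides of
$$R_\varepsilon=[a,b]\times[c-\varepsilon,c+\varepsilon]$$
and otherwise lies in the interior of $R_\varepsilon$.

Complete $\Gamma_\varepsilon$ to a Jordan curve $J$, using the bottom side and two pieces of the vertical sides. Green's formula, applied to mollifications of $\omega$, gives
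$$\Big|\int_J\omega\Big|\le|d\omega|(R_\varepsilon).$$
The vertical pieces contribute $O(\varepsilon)$. The endpoints of $\Gamma_\varepsilon$ tend to those of $\sigma$. Using i) and letting $\varepsilon\to0$, we obtain
$$\Big|\nu(b,c)-\nu(a,c)+\int_\sigma\omega\Big|\le|d\omega|(\sigma).$$
The right side vanishes for all but countably many $c$. The left side is continuous in $c$, so it always vanishes. The same holds for vertical segments. Thus $\nu$ has continuous partial derivatives, given by $-\omega$. $\square$

**Theorem 2.6.** *If $\dim C\le3$ and $C$ has the chain property, then $C$ is polyhedral at each of its points.*

*Proof of Theorem 2.6.* The hypothesis and the conclusion are local, so by (F1) we may assume $\dim M=\dim C$. An extreme point cannot start a non-trivial chain, and by Lemma 2.1 the dimension of the normal cone does not decrease along a chain. Consequently, for each $x\in C$,
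$$\text{every }y\in C\setminus\{x\}\text{ near }x\text{ is non-extreme and has }\dim N_y\le\dim N_x.\tag{2.2}$$

Dimensions zero and one are trivial. In dimension two, a segment of $C$ with an inner point on $\partial C$ lies in $\partial C$, by Lemma 2.1. By (2.2), the boundary curve is then a geodesic on each side of any of its points, which proves the assertion.

Now let the dimension be three. The normal cone at a non-extreme point is orthogonal to a line, so it has dimension at most two. Call a non-extreme point $y$ *regular* if $\dim N_y=1$, and an *edge point* if $\dim N_y=2$. By (2.2), the set $\Sigma$ of regular points is open in $\partial C$.

*Step 1: $\Sigma$ is a smooth totally geodesic surface.*

Write a piece of $\Sigma$ as a graph $P(s)=(s,h(s))$, $s\in U$, as in (F2). The outer unit normal $\nu$ is unique, so the semiconvex function $h$ is differentiable. Its gradient is therefore continuous and locally of bounded variation. The coordinates of $\nu$ are smooth functions of $(s,h,Dh)$. So are the coefficients of
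$$\omega^k=\sum_{i,j}\Gamma^k_{ij}(P)\,\nu^j\,dP^i,$$
where $\Gamma_{ij}^k$ are the Christoffel symbols of $M$. Hence $\omega$ is continuous and $d\omega$ is a Radon measure.

Let $\mathcal A$ consist of the projections to $U$ of the segments contained in $P(U)$. By Lemma 2.1, $\nu$ is parallel along each such segment, which is hypothesis i) of Lemma 2.5. Lemma 2.1 also shows that the segments of a chain starting on $\partial C$ lie in $\partial C$. The chain property therefore gives ii).

We conclude that $\nu$ is $C^1$ and $d\nu=-\omega$. This expresses $D^2h$ as a smooth function of $(s,h,Dh)$, so $h$ is smooth. It also says that the normal is parallel along $\Sigma$, so $\Sigma$ is totally geodesic.

*Step 2: for every ball $B$, each component $\Omega$ of $\Sigma\cap B$ is convex.*

Fix $y\in\Omega$, and put $\Omega_y=\{z\in\Omega:[y,z]\subset\Omega\}$. The exponential map of $\Omega$ at $y$ has an open domain and is a restriction of $\exp_y$. Hence $\Omega_y$ is open in $\Omega$.

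Let $z\in\Omega\setminus\{y\}$ be a limit of points of $\Omega_y$. Then $[y,z]\subset C\cap B$ is tangent to $\Sigma$ at $y$, so by Step 1 it can be prolonged beyond $y$ within $C$. By Lemma 2.1, all its inner points are regular. Thus $z\in\Omega_y$, and by connectedness $\Omega_y=\Omega$.

*Step 3: near any $x\in\partial C$, the edge points lie on finitely many geodesic rays from $x$.*

All segments of $C$ having a given edge point $y$ as an inner point are orthogonal to $N_y$. They therefore lie on one maximal geodesic arc of $C$, which we call the *edge* of $y$. By Lemma 2.1, its inner points are edge points. Its endpoints are extreme, because a segment having such an endpoint as an inner point would be orthogonal to the transport of $N_y$ and would prolong the edge.

It follows that a chain starting at $y$ never leaves the edge of $y$. So the edge of every edge point near $x$ contains $x$. In particular, a non-extreme point has a neighborhood which meets at most one edge.

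Choose a compact ball centered at $x$ which contains no extreme point except possibly $x$. Every edge containing $x$ reaches its bounding sphere. The intersection of that sphere with $C$ is compact and consists of non-extreme points, so it meets only finitely many edges.

*Step 4: conclusion.*

Use the normal coordinates of (F2) at $x\in\partial C$, with $h$ defined on a small disk whose graph lies in a ball $B$ about $x$. By (2.2) and Step 3, finitely many radii cut this disk into open sectors over which the graph is regular.

The graph over one sector lies in a component $\Omega$ of $\Sigma\cap B$, and $x\in\overline\Omega$. Step 2 gives $\log_y\Omega\subset T_y\Omega$ for every $y\in\Omega$. Letting $y\to x$ along a subsequence for which these planes converge, we see that $\log_x\Omega$ lies in a two-dimensional linear space. So $h$ is linear on each sector. Hence, for small $r$,
$$C\cap B(x,r)=\exp_x(K_x\cap B_r),$$
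and the convex cone $K_x$ is polyhedral.

Let $F$ be a two-dimensional face of $K_x$. The points of $\exp_x(\operatorname{ri}F\cap B_r)$ are regular, whereas those coming from faces of lower dimension are not. This set is thus a component of $\Sigma\cap B(x,r)$. It is convex by Step 2, and so is its closure in $B(x,r)$. Convexity is clear for the remaining faces. $\square$

Propositions 2.3 and 2.4 and Theorem 2.6 together give the first main result.

**Theorem 2.7.** *Let $C\subset M$ be closed and convex, with $\dim C\le3$. Every convex function $f:C\to\mathbb R$ is upper semi-continuous on $C$ if and only if $C$ is polyhedral at each of its points.*

## 3. CLOSED CONVEX FUNCTIONS AT SMOOTH POINTS OF THE BOUNDARY

In this section $C$ has interior points, and $\Sigma$ is a smooth open piece of $\partial C$ containing $x_0$. Let $\nu$ be its outer unit normal, $\mathrm{II}\ge0$ its second fundamental form, and $\nabla^\Sigma$ its Levi-Civita connection.

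Let $E$ be a smooth subbundle of $T\Sigma$ contained in the kernel of $\mathrm{II}$. The formula
$$\beta(V,W)=\nabla^\Sigma_VW \bmod E,$$
for sections $V,W$ of $E$, defines a bilinear map $\beta:E\times E\to T\Sigma/E$ at each point.

**Theorem 3.1.** *Assume that, at $x_0$:*

*(A) the vectors $v\in E$ with $\beta(v,v)=0$ span $E$;*

*(B) the only linear form $\lambda$ on $T\Sigma/E$ for which $\lambda\circ\beta$ is symmetric and positive semidefinite is $\lambda=0$.*

*Then every closed convex function on $C$ which is bounded near $x_0$ is continuous at $x_0$.*

The hypersurface $\Sigma$ need not contain any geodesic of $M$. We follow the familiar scheme of deducing regularity from a Liouville theorem by rescaling, and begin with the Liouville theorem.

**Lemma 3.2.** *Let $\beta:\mathbb R^k\times\mathbb R^k\to\mathbb R^l$ be bilinear and satisfy (A) and (B). For $v\in\mathbb R^k$, put $W_v(s,z)=(v,\beta(s,v))$. Let $w$ be upper semi-continuous on $\mathbb R^k\times\mathbb R^l$, with*
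$$0\le w(s,z)\le c\,(1+|s|+|z|^{1/2})^{1/2}.\tag{3.1}$$
*Suppose that $D^2\varphi(W_v,W_v)\ge0$ at each local maximum of $w-\varphi$, for every smooth $\varphi$ and every $v$. Then $w$ is constant.*

*Proof of Lemma 3.2.* Let $v\ne0$ satisfy $\beta(v,v)=0$. The flow of $W_v$ is
$$(s,z)\mapsto(s+tv,\ z+t\beta(s,v)).$$
Its orbits are straight lines, so $D^2\varphi(W_v,W_v)=W_v(W_v\varphi)$. Choose global coordinates $(t,y)$ in which $W_v=\partial_t$.

We claim that $w$ is convex in $t$; this is a standard restriction argument (compare [8]). Suppose that $w(\cdot,y_0)$ is not convex. There are then an interval $[a,b]$, an affine function $\ell$ and $\varepsilon>0$ such that the maximum of $w(t,y_0)-\ell(t)+\varepsilon t^2$ on $[a,b]$ exceeds both endpoint values. For large $L$, the function
$$w-\ell(t)+\varepsilon t^2-L|y-y_0|^2$$
has an interior maximum on $[a,b]\times\{|y-y_0|\le1\}$. The hypothesis gives $-2\varepsilon\ge0$, which is absurd.

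By (3.1), $w$ grows sublinearly along each orbit. Being convex, it is constant on each orbit.

By (A), there is a basis of $\mathbb R^k$ consisting of such vectors $v$. For two basis vectors $v,v'$, the commutator of the flows, at times $t,t'$, translates $z$ by $tt'(\beta(v,v')-\beta(v',v))$. Hence $w$ is invariant under translation of $z$ by the space
$$Z_0=\operatorname{span}\{\beta(v,v')-\beta(v',v):v,v'\in\mathbb R^k\}.$$

Let $\pi$ be the orthogonal projection onto $Z_1=Z_0^\perp$, and put $P(s,z)=\pi\big(z-\tfrac12\beta(s,s)\big)$. Since $\pi\beta$ is symmetric, for every $v$ we have
$$DP(W_v)=0,\qquad D^2P(W_v,W_v)=-\pi\beta(v,v).$$
The flows of the basis fields can move any point to $\{s=0\}$, and they preserve both $w$ and $P$. Thus $w=U\circ P$, where $U=w(0,\cdot)|_{Z_1}$.

Fix $z_0\in Z_1$ and $\varepsilon>0$. By (3.1), $U-\varepsilon|\cdot-z_0|^2$ attains its maximum at some $z_1\in Z_1$. Testing $w$ at $(0,z_1)$ with $\varphi=\varepsilon|P-z_0|^2$ gives
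$$\langle z_0-z_1,\pi\beta(v,v)\rangle\ge0\quad\text{for all }v.$$
By (B), $z_1=z_0$. So $U\le U(z_0)+\varepsilon|\cdot-z_0|^2$ for all $z_0$ and $\varepsilon$, and $U$ is constant. $\square$

*Proof of Theorem 3.1.* We may assume that the function $f$ satisfies $0\le f\le1$ near $x_0$.

*Step 1: continuous approximations of $f|_\Sigma$.*

Fix an interior point $o$. For $p\in\Sigma$ near $x_0$ and small $\delta>0$, put
$$c_\delta(p)=\exp_p(\delta\log_po),\qquad u_\delta=f\circ c_\delta.$$
The functions $u_\delta$ are continuous. Since $f$ is closed and convex on $[p,o]$, we have $u_\delta(p)\to f(p)$ as $\delta\to0$.

The vector $\log_po$ points strictly inward. So there is $a>0$, independent of $p$ and $\delta$, such that $B(c_\delta(p),2a\delta)\subset C$. By convexity, $f$ is $1/(a\delta)$-Lipschitz on $B(c_\delta(p),a\delta)$.

Let $V\in E_p$, and let $\sigma$ be the geodesic of $\Sigma$ with $\sigma'(0)=V$. Its acceleration in $M$ vanishes at $0$, because $\mathrm{II}(V,V)=0$. The map $c_\delta$ is smooth in $(\delta,p)$ and $c_0$ is the inclusion. Hence the acceleration of $c_\delta\circ\sigma$ at $0$ is $O(\delta)|V|^2$.

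Compare $c_\delta\circ\sigma$ with its tangent geodesic, along which $f$ is convex. The factor $\delta$ in the acceleration cancels the factor $1/\delta$ in the Lipschitz constant, and we get
$$u_\delta(\sigma(t))+u_\delta(\sigma(-t))-2u_\delta(p)\ge-A|V|^2t^2+o(t^2),$$
with $A$ independent of $p$, $V$ and $\delta$. Therefore $u=u_\delta$ has the following property, for all smooth $\varphi$:
$$u-\varphi\text{ has a local maximum at }p\ \Longrightarrow\ \operatorname{Hess}^\Sigma\varphi(V,V)\ge-A|V|^2\quad(V\in E_p).\tag{3.2}$$

*Step 2: rescaling.*

Take normal coordinates $(s,z)\in\mathbb R^k\times\mathbb R^l$ on $\Sigma$ at $x_0$, with $E_{x_0}=\mathbb R^k\times\{0\}$. From now on, $\beta$ denotes its value at $x_0$. The fibers of $E$ consist of the vectors
$$V_v=(v,T(s,z)v),\qquad T(s,z)v=\beta(s,v)+O(|s|^2+|z|)\,|v|.$$
Put $\Lambda_r(s,z)=(rs,r^2z)$ and $Q_r=\{|s|\le r,\ |z|\le r^2\}$. The Christoffel symbols of $\Sigma$ vanish at the origin. Hence, on bounded sets and for fixed $v$,
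$$r^2\big[\operatorname{Hess}^\Sigma(\varphi\circ\Lambda_r^{-1})(V_v,V_v)\big]\circ\Lambda_r
=D^2\varphi(W_v,W_v)+O(r)\big(|D\varphi|+|D^2\varphi|\big).\tag{3.3}$$

*Step 3: a uniform estimate.*

Fix a small $r_0$ and put $r_i=2^{-i}r_0$. For a continuous $u:Q_{r_0}\to[0,1]$ satisfying (3.2) at interior points, set
$$m_i=\max_{Q_{r_i}}u,\qquad a_i=m_i-m_{i+1}.$$
We claim that $a_i\le c\,2^{-i/2}$, with $c$ independent of $u$ and $i$.

Otherwise, for each $j$ there is such a function $u_j$ with $2^{i/2}a_i>j$ for some $i$. Let $i_j$ be the first such index. Since $a_i\le1$, we have $i_j\to\infty$. With $m_i$ and $a_i$ computed for $u_j$, define
$$w_j=\max\Big\{0,\ \frac{u_j\circ\Lambda_{r_{i_j}}-m_{i_j+1}}{a_{i_j}}\Big\}\quad\text{on }Q_{2^{i_j}}.$$
Then $w_j=0$ on $Q_{1/2}$ and $\max_{Q_1}w_j=1$. The choice of $i_j$ gives $a_{i_j-\mu}\le2^{\mu/2}a_{i_j}$, and therefore
$$w_j\le4\cdot2^{\mu/2}\quad\text{on }Q_{2^\mu},\qquad \mu=0,1,\dots,i_j.$$

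Let
$$w(p)=\limsup_{j\to\infty,\ p'\to p}w_j(p').$$
This function is upper semi-continuous and satisfies (3.1). It vanishes at the origin and is at least $1$ somewhere on $Q_1$.

Property (3.2) is preserved by taking the maximum with a constant. After rescaling, its constant $A$ becomes $Ar_{i_j}^2/a_{i_j}$, which tends to zero. A strict local maximum of $w-\varphi$ is a limit of local maxima of $w_j-\varphi$, along a subsequence [4, §6]. Any local maximum can be made strict by adding a quartic term to $\varphi$. So (3.3) shows that $w$ satisfies the remaining hypothesis of Lemma 3.2. Then $w$ is constant, a contradiction. The claim is proved.

Since $u$ is continuous, $m_i\to u(x_0)$. Summing the bounds on $a_i$ gives $u\le u(x_0)+4c\,2^{-i/2}$ on $Q_{r_i}$. Apply this to $u_\delta$ and let $\delta\to0$:
$$f\le f(x_0)+4c\,2^{-i/2}\quad\text{on }Q_{r_i}.$$
By Lemma 2.2, $f$ is upper semi-continuous at $x_0$. Being closed, it is continuous there. $\square$

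In the opposite direction we have the following construction.

**Proposition 3.3.** *Let $\Phi$ be smooth on $\Sigma$, with $\Phi(x_0)=0$ and $d\Phi(x_0)\ne0$. Suppose that, at all points near $x_0$,*
$$\mathrm{II}(v,v)=0\ \Longrightarrow\ d\Phi(v)=0\ \text{ and }\ \operatorname{Hess}^\Sigma\Phi(v,v)\ge0.$$
*Then some locally bounded closed convex function on $C$ is discontinuous at $x_0$.*

*Proof of Proposition 3.3.* We work on a small closed ball $\overline B=\overline{B(x_0,r)}$. Let $\rho$ be the signed distance to $\Sigma$, negative inside $C$, and extend $\Phi$ to be constant along normal geodesics. Put
$$H=\operatorname{Hess}\rho+d\rho\otimes d\rho.$$
Along $\Sigma$ this form is positive semidefinite, with the same kernel as $\mathrm{II}$. In particular, $H\ge-A|\rho|\,g$ on $\overline B$ for some $A>0$.

Let $\chi_j$ be smooth and non-decreasing, equal to $0$ on $(-\infty,0]$ and to $1/2$ on $[1/j,\infty)$. Put $G_j=\chi_j\circ\Phi$. Then $\operatorname{Hess}G_j\ge0$ on $\ker\mathrm{II}$. By compactness, there are $L_j\ge1$ and $0<\delta_j\le1/(2L_j)$ such that
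$$\operatorname{Hess}G_j+L_jH\ge-g\quad\text{on }\overline B\cap\{|\rho|\le\delta_j\}.$$

Set $h_j=e^{\rho/\delta_j}+G_j-1$. At a point of $C\cap\overline B$ where $h_j>0$, we have $1/2<e^{\rho/\delta_j}\le1$. Hence $|\rho|<\delta_j$, and $\mu=e^{\rho/\delta_j}/\delta_j$ lies in $[L_j,1/\delta_j]$. At such a point,
$$\operatorname{Hess}h_j\ge\mu H+\operatorname{Hess}G_j\ge-(1+A)g.$$
It follows that
$$f_0=\sup_j\max\{h_j,0\}+(1+A)\,d(x_0,\cdot)^2$$
is lower semi-continuous and convex on $C\cap B$. It vanishes at $x_0$, and it is at least $1/2$ on $\Sigma\cap B\cap\{\Phi>0\}$.

Finally, take the maximum of $f_0$ and $(1+A+2/r^2)\,d(x_0,\cdot)^2$. Since $h_j\le1/2$ on $C\cap B$, the second function dominates outside $B(x_0,r/2)$. It therefore provides the extension to all of $C$. $\square$

**Corollary 3.4.** *Suppose that $\mathrm{II}$ has rank one near $x_0$. Let $e$ be a smooth unit field in the non-zero principal direction, and put $q(v)=\langle R(v,e)v,\nu\rangle$ for $v\in\ker\mathrm{II}$.*

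*i) If $q$ takes both signs at $x_0$, then every closed convex function on $C$ which is bounded near $x_0$ is continuous at $x_0$.*

*ii) If $\ker\mathrm{II}$ is integrable near $x_0$, and $q\ge0$ near $x_0$ or $q\le0$ near $x_0$, then some locally bounded closed convex function on $C$ is discontinuous at $x_0$.*

*Proof of Corollary 3.4.* Take $E=\ker\mathrm{II}$. For $v\in E$, differentiating $\mathrm{II}(V,\cdot)=0$ along a section $V$ through $v$ gives
$$(\nabla_v\mathrm{II})(e,v)=-\mathrm{II}(e,\beta(v,v)),\qquad(\nabla_e\mathrm{II})(v,v)=0.$$
By Codazzi's equation, $q(v)=\pm\mathrm{II}(e,\beta(v,v))$, where the sign depends only on conventions.

The null vectors of a real quadratic form which takes both signs span the whole space. So in case i) both (A) and (B) hold, and Theorem 3.1 applies.

In case ii), choose $\Phi$ with $\Phi(x_0)=0$ and $\ker d\Phi=E$. Then
$$\operatorname{Hess}^\Sigma\Phi(v,v)=-d\Phi(\beta(v,v))\qquad(v\in E).\tag{3.4}$$
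Hence Proposition 3.3 applies to $\Phi$ or to $-\Phi$. $\square$

**Corollary 3.5.** *Let $\dim M\le3$, and let $C$ have interior points and satisfy (c). Then every smooth open piece of $\partial C$ is totally geodesic. In particular, if $\partial C$ is smooth, then (a) holds.*

*Proof of Corollary 3.5.* Suppose that $\mathrm{II}\ne0$ somewhere. If $\mathrm{II}$ is positive definite at some point, Proposition 3.3 applies there with a coordinate function $\Phi$. Otherwise $\dim M=3$ and $\mathrm{II}$ has rank one on an open set. Its kernel is then a line field, hence integrable. On a smaller open set we have $q\ge0$ or $q\le0$, so Corollary 3.4 ii) applies. In both cases (c) fails. $\square$

## 4. NON-POLYHEDRAL DOMAINS WITH AUTOMATIC CONTINUITY

We keep a hyperbolic simplex fixed and bend one of its facets by changing the metric.

Let $n=m+1\ge3$. In Fermi coordinates about a hyperplane $\mathbb H^m$, the hyperbolic metric is
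$$g_0=dt^2+\cosh^2t\;g_{\mathbb H}.$$
Use Klein coordinates $p=(p_1,\dots,p_m)$ on $\mathbb H^m$, so that its geodesics are straight lines. Let $C\subset\{t\le0\}$ be a compact $n$-simplex with a facet $F\subset\{t=0\}$ such that $0\in\operatorname{ri}F$.

Let $\theta$ be a smooth nowhere vanishing one-form on $\mathbb H^m$. Choose a smooth function $\psi(p)\ge0$ which is positive exactly on a small open ball $D$ centered at $0$. Choose a smooth cutoff $\chi(t)$ equal to $1$ near $0$. We take the supports so small that $\overline D\times\operatorname{supp}\chi$ misses the hyperplanes of the other facets. Put
$$g=g_0+2\varepsilon\,t\chi(t)\,\psi\;\theta\otimes\theta.\tag{4.1}$$
For small $\varepsilon>0$, this metric is complete and negatively curved, so it defines a Hadamard manifold $M$.

The set $C$ is still convex. Indeed,
$$\operatorname{Hess}t=\sinh t\cosh t\;g_{\mathbb H}+\varepsilon\,(t\chi)'\,\psi\;\theta\otimes\theta.$$
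For small $\varepsilon$ this is non-negative on $\{t\ge0\}$: we have $(t\chi)'=1$ near $0$, and elsewhere the first term dominates. Hence $\max\{t,0\}$ is convex, and so is $\{t\le0\}$. The other hyperplanes remain complete and totally geodesic, so they still bound convex half-spaces.

We record three consequences of the construction.

1. The set $C$ is polyhedral at every point outside $\overline D\subset F$.
2. The set $\partial C\setminus\operatorname{ri}F$ lies in the convex hull of the vertices.
3. The metric induced on $F$ is $g_{\mathbb H}$, and $\mathrm{II}=\varepsilon\psi\,\theta\otimes\theta$ on $\operatorname{ri}F$. In particular, $C$ is not polyhedral at any point of $\overline D$.

It remains to choose $\theta$. Our first choice is the Heisenberg form. The mechanism it exploits is the one behind the regularity of horizontally convex functions on Heisenberg groups [1, 10].

**Theorem 4.1.** *Let $n\ge4$. Give $C$ the metric (4.1), with $D$ and then $\varepsilon$ sufficiently small.*

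*i) If $\theta=dp_m+p_2\,dp_1-p_1\,dp_2$, then every convex function on $C$ is upper semi-continuous, although $C$ is not polyhedral at any point of $D$.*

*ii) If $\theta=d\Phi$, where $\Phi(p)=p_m+p_1p_2+|p|^4$, then every closed convex function on $C$ is continuous, although every point of $D$ is extreme. Moreover, (b) fails.*

*Proof of Theorem 4.1.* By Proposition 2.3, the continuity assertions need to be checked only at points $x\in\overline D$.

*i)* The number $\theta_{p+\tau v}(v)$ does not depend on $\tau$. So a straight line tangent to $\ker\theta$ at one point is tangent to it everywhere. Call such a line *horizontal*. It is a geodesic of $\mathbb H^m$ along which $\mathrm{II}$ vanishes, hence a geodesic of $M$.

Each point of $\operatorname{ri}F$ lies on a horizontal segment with endpoints on the relative boundary of $F$. Therefore $C$ is the convex hull of its vertices, and every convex function $f$ on $C$ is bounded above. Replacing $f$ by $\max\{f,f(x)\}$, we may assume that it is bounded.

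Horizontal segments near $x$ can be prolonged within $F$ by a fixed length in both directions. So $f$ is Lipschitz along them, with a uniform constant. The integral curves of
$$X_1=\partial_1-p_2\partial_m,\qquad X_2=\partial_2+p_1\partial_m,\qquad X_i=\partial_i\quad(3\le i<m)$$
are horizontal lines. Following $X_1,X_2,X_1,X_2$ for times $a,b,-a,-b$ changes $p_m$ by $2ab$ and preserves the other coordinates.

Thus any $p\in F$ near $x$ is joined to $x$ by at most $m+3$ horizontal segments, each of length $O(|p-x|^{1/2})$. Hence $f|_F$ is continuous at $x$, and Lemma 2.2 concludes the argument.

*ii)* We first show that the points of $D$ are extreme. Suppose that one of them is an inner point of a segment $\gamma\subset C$. By Lemma 2.1, $\gamma\subset\partial C$, so a subsegment lies in $D$. That subsegment is a geodesic of $\mathbb H^m$ and satisfies $\mathrm{II}(\gamma',\gamma')=0$. Hence $\Phi$ is constant on a straight segment. This is impossible, since the restriction of $\Phi$ to any line is a polynomial of degree four.

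Consequently, the function equal to $1$ on $D\setminus\{0\}$ and to $0$ elsewhere on $C$ is convex. It is not upper semi-continuous at $0$, so (b) fails.

Next we show that closed convex functions on $C$ are bounded. Let $C'$ be the closed convex hull of the vertices. Since $M$ is a Hadamard manifold, $u=d(\cdot,C')$ is convex and $1$-Lipschitz. It vanishes on $\partial C\setminus\operatorname{ri}F$.

Suppose that $u$ does not vanish on $F$. For small $\eta>0$, the function $u+\eta\,d_{\mathbb H}(0,\cdot)^2$ then attains its maximum over $F$ at a point of $\operatorname{ri}F$. Let $\sigma$ be a unit-speed geodesic of $\mathbb H^m$ which starts there and is initially tangent to $\ker\theta$. It differs from a geodesic of $M$ by $O(|\tau|^3)$. The symmetric second difference of $u$ along $\sigma$ is therefore at least $-O(|\tau|^3)$. That of $\eta\,d_{\mathbb H}(0,\cdot)^2$ is at least $2\eta\tau^2$. This contradicts maximality.

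Thus $\partial C\subset C'$, and so $C=C'$. The sublevel sets of a closed convex function $f$ are closed and convex, so $f$ is bounded above by its maximum at the vertices. It is bounded below because $C$ is compact.

Finally, we apply Theorem 3.1 with $E=\ker d\Phi$. Geodesics of $\mathbb H^m$ are reparametrized straight lines, so
$$\operatorname{Hess}^{\mathbb H}\Phi(v,v)=D^2\Phi(v,v)\qquad(v\in E).$$
At $p=0$, this is the form $2v_1v_2$ on $\{v_m=0\}$. It takes both signs because $m\ge3$. For small $D$, the same holds at every point of $\overline D$. By (3.4), so does $v\mapsto d\Phi(\beta(v,v))$, and hence (A) and (B) hold on $\overline D$. Theorem 3.1 shows that $f$ is continuous there. (Only the restriction of $\theta$ to a neighborhood of $\overline D$ matters in (4.1), so zeros of $d\Phi$ elsewhere are harmless.) $\square$

**Remark 4.2.** The same construction shows that Theorem 2.7 cannot be stated point by point. Take $n=3$ and $\theta=dp_1$. The lines $p_1=\text{const}$ in $F$ are geodesics of $M$, so $C$ is the convex hull of its four vertices.

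Let $x\in\partial D$ be a point where these lines are transversal to $\partial D$, and let $f$ be convex on $C$. As in the proof of i), we may assume that $f$ is bounded. It is then uniformly Lipschitz along these lines near $x$. It is also continuous on the totally geodesic surface $\operatorname{ri}F\setminus\overline D$. Hence $f|_F$ is continuous at $x$, and by Lemma 2.2 every convex function on $C$ is upper semi-continuous at $x$. Yet $C$ is not polyhedral at $x$.

By Corollary 3.5, this same set carries a discontinuous closed convex function. So the direct GKR theorem would be false on manifolds if polyhedra were defined as compact convex hulls of finite sets.
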